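# A short convergence proof for line search inexact restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem on the line search inexact restoration method of Fischer and Friedlander asserts that the search directions tend to zero whenever the restoration step can be carried out. We give a short proof based on one Lyapunov inequality, which bounds the sums of the infeasibilities and of the squared direction norms together. The domain only has to be convex and the objective bounded below. Like the original proof, ours needs the descent condition on the objective to hold at the accepted step length. The original statement omits this requirement, and an example shows that it is false without it. The requirement can be enforced within the line search.

**Keywords** Nonlinear programming · Inexact restoration · Line search · Penalty function · Lyapunov function

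## 1 Introduction

We are concerned with the problem

$$F(x)\to\min\quad\text{subject to } x\in\Omega,\ H(x)=0, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is nonempty and convex, $H:\Omega\to\mathbb R^m$, and $F:\Omega\to\mathbb R$ is bounded below. This includes the setting of Fischer and Friedlander [7], in which $\Omega$ is compact and the functions are continuous.

An iteration of an Inexact Restoration (IR) method, in the sense of Martínez and Pilotta [9], first reduces infeasibility and then works on the objective. In [7] the second phase is a line search on a penalty function along a direction $d^k$. The main result there, Theorem 2, is that $d^k\to0$. Its proof has three stages:

(I) The penalty parameters and the step lengths stay away from zero, and the penalty parameter is eventually constant.

(II) Summing the decrease of the penalty function from that iteration on shows that the infeasibilities are summable.

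(III) A second summation, now for the objective, uses (II) to obtain $d^k\to0$.

Later work extended the scheme [2, 4] and established complexity bounds [3, 5]. Birgin, Krejić, and Martínez [3] give separate theorems for the infeasibilities and the steps, under a uniform upper bound on the infeasibility measure.

It is known that shifting the objective by a constant can make a penalty function monotone across parameter updates, and we borrow this device. It occurs in Burke, Curtis, Wang, and Wang [6] and, for an IR method, in the Lyapunov function of Bellavia, Krejić, Morini, and Rebegoldi [1, Definition 3.5]. Our normalization is the one used by Li and Milz [8, Lemma 3.1]. In [1, 8] the acceptance tests make the penalty function pay for the optimization step. The test in [7] only asks for a decrease proportional to the infeasibility. Applied to [7], the shift alone therefore leaves both (II) and (III) in place.

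Our observation is that it suffices to give the objective slightly more weight than the algorithm does. The resulting function decreases from the first iteration on, by an amount that controls both the infeasibility and $\|d^k\|^2$. Of the stages above we keep only the two lower bounds in (I). One inequality replaces the rest, and no result of [7] is used.

The statement in [7] needs one correction. Its proof applies the descent condition on $F$ at the accepted step length, where the algorithm does not guarantee it. We make this requirement explicit in Sect. 2 and prove the theorem under it in Sect. 3. Section 4 shows that it cannot be dropped and proves what remains true without it.

## 2 The model algorithm

Infeasibility is measured by a function $h:\Omega\to[0,\infty)$ with

$$\|H(x)\|\le h(x)\quad\text{for all }x\in\Omega. \tag{2}$$

The penalty function is $\Phi(x,p):=pF(x)+(1-p)h(x)$. We restate the algorithm of [7] with its original equation numbers.

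**Model Algorithm**

The parameters are $r\in[0,1)$ and $\beta,\gamma,\bar\gamma,\tau>0$.

**Step 0:** *Initialization.* Take $x^0\in\Omega$, $p_0\in(0,1)$, and $k:=0$.

**Step 1:** *Inexact restoration.* Find $y^k\in\Omega$ with

$$h(y^k)\le rh(x^k), \tag{3}$$

$$F(y^k)\le F(x^k)+\beta h(x^k). \tag{4}$$

**Step 2:** *Penalty parameter.* Let $p_{k+1}$ be the first $p$ among $p_k,\,p_k/2,\,p_k/4,\dots$ with

$$\Phi(y^k,p)-\Phi(x^k,p)\le\tfrac12(1-r)\bigl(h(y^k)-h(x^k)\bigr). \tag{5}$$

**Step 3:** *Search direction.* Find $d^k$ with $y^k+d^k\in\Omega$ such that, for every $t\in[0,\tau]$,

$$F(y^k+td^k)\le F(y^k)-\gamma t\|d^k\|^2, \tag{6}$$

$$h(y^k+td^k)\le h(y^k)+\bar\gamma t^2\|d^k\|^2. \tag{7}$$

**Step 4:** *Line search.* Let $t_k$ be the first $t$ among $1,\,1/2,\,1/4,\dots$ with

$$\Phi(y^k+td^k,p_{k+1})-\Phi(x^k,p_{k+1})\le\tfrac12(1-r)\bigl(h(y^k)-h(x^k)\bigr). \tag{8}$$

**Step 5:** *Update.* Put $x^{k+1}:=y^k+t_kd^k$, increase $k$ by one, and return to Step 1.

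*Remark 1* Step 1 is called well defined if a suitable $y^k$ exists whenever this step is reached. Step 3 always admits $d^k=0$, and our results hold for every admissible choice of directions. All trial points of Step 4 lie in $\Omega$ by convexity.

*Remark 2* The first estimate in the proof of [7, Theorem 2] uses (6) with $t=t_k$, that is,

$$F(x^{k+1})\le F(y^k)-\gamma t_k\|d^k\|^2. \tag{9}$$

This is automatic if $t_k\le\tau$, and in particular if $\tau\ge1$. In general, however, Step 4 may accept a longer step. Either of two *safeguards* enforces (9): besides (8), one requires in Step 4 that $t\le\tau$, or that $t$ satisfies (6). A test of the second kind is part of later IR methods such as [3, Algorithm 3.1]. Section 3 applies to the Model Algorithm both with and without a safeguard.

## 3 Convergence analysis

We first bound the outcome of the two halving procedures and then prove the main theorem. Put

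$$\delta:=\frac{(1-r)^2}{2(1+\beta)},\qquad \bar p:=\min\Bigl\{p_0,\frac\delta2\Bigr\},\qquad \bar t:=\frac12\min\Bigl\{1,\tau,\frac{\gamma\bar p}{\bar\gamma}\Bigr\}.$$

By (3), the common right-hand side of (5) and (8) is at most $-\delta(1+\beta)h(x^k)$. The following lemma is the part of stage (I) that we retain, and its argument is essentially that of [7].

**Lemma 1** *If Step 1 is well defined, then so is the Model Algorithm, and $p_k\ge\bar p$ and $t_k\ge\bar t$ for all $k$.*

*Proof* We drop the index $k$ from $x^k,y^k,d^k$. Condition (5) rearranges to

$$p\bigl(F(y)-F(x)+h(x)-h(y)\bigr)\le\tfrac12(1+r)\bigl(h(x)-h(y)\bigr).$$

The left side is at most $p(1+\beta)h(x)$ by (4), and the right side is at least $\delta(1+\beta)h(x)$ by (3). Hence only values $p>\delta$ are ever halved, and $p_{k+1}\ge\bar p$ by induction.

For $0<t\le2\bar t$, conditions (6) and (7) hold and give

$$\Phi(y+td,p_{k+1})-\Phi(y,p_{k+1})\le t\|d\|^2(\bar\gamma t-\gamma\bar p)\le0.$$

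Adding (5) yields (8). Every such $t$ also passes both safeguards, so $t_k\ge\bar t$. □

Now let $F_{\rm low}:=\inf_\Omega F$ and $\mu_k:=p_k/(1-p_k)$, and define

$$V_k:=h(x^k)+(\mu_k+\delta)\bigl(F(x^k)-F_{\rm low}\bigr)\ \ge0.$$

**Theorem 1** *Let $\Omega$ be convex and $F$ bounded below on $\Omega$. Assume that Step 1 is well defined and that (9) holds for all $k$, as it does if $\tau\ge1$ or a safeguard is used. Then*

$$\sum_{k=0}^\infty\bigl(h(x^k)+\gamma\bar t\,\|d^k\|^2\bigr)\le\frac{V_0}{\delta}. \tag{10}$$

*In particular, $d^k\to0$, $h(x^k)\to0$, and $H(x^k)\to0$.*

*Proof* Dividing (8) by $1-p_{k+1}\in(0,1)$ gives

$$h(x^{k+1})-h(x^k)+\mu_{k+1}\bigl(F(x^{k+1})-F(x^k)\bigr)\le-\delta(1+\beta)h(x^k). \tag{11}$$

By (4), (9), and $t_k\ge\bar t$,

$$F(x^{k+1})-F(x^k)\le\beta h(x^k)-\gamma\bar t\,\|d^k\|^2. \tag{12}$$

Add $\delta$ times (12) to (11). Since $\mu_{k+1}\le\mu_k$ and $F(x^k)\ge F_{\rm low}$, the resulting left side is at least $V_{k+1}-V_k$. Thus

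$$V_{k+1}-V_k\le-\delta\bigl(h(x^k)+\gamma\bar t\,\|d^k\|^2\bigr).$$

Summing over $k$ and using $V_k\ge0$ proves (10). The limits follow from (10) and (2). □

*Remark 3* Without the summand $\delta$, the quantity $V_k$ would be the shifted penalty function, divided by $1-p_k$. The extra weight brings the decrease (9) into the estimate. Its price is the possible rise $\delta\beta h(x^k)$ during restoration, which (11) covers with $\delta h(x^k)$ to spare.

*Remark 4* Under the assumptions of Theorem 1, there are at most $V_0/(\delta\min\{1,\gamma\bar t\}\,\varepsilon^2)$ iterations with $h(x^k)>\varepsilon^2$ or $\|d^k\|>\varepsilon$. Bounds of this order are known for other IR methods [3, 5].

Moreover, $\|x^{k+1}-y^k\|\le\|d^k\|\to0$, so $\{x^k\}$ and $\{y^k\}$ have the same accumulation points. The additional condition on Step 1 suggested for this purpose in [7, Sect. 5] is therefore unnecessary.

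## 4 Dealing with long steps

This section is not needed for the proof above. It concerns the algorithm exactly as printed in [7], without a safeguard. We first show that the conclusion $d^k\to0$ can then fail.

*Example 1* Take

$$\Omega=[-3,3]^2,\qquad F(x)=2x_1^2,\qquad H(x)=x_2,\qquad h=|H|,\qquad x^0=(1,0),$$

with $\gamma=1/4$, $\bar\gamma=2$, $\tau=1/8$, and any admissible $r,\beta,p_0$. Step 1 is well defined through $y^k:=(x_1^k,0)$.

Suppose that $x^k=(\pm1,0)$. Then $y^k=x^k$ and $p_{k+1}=p_k$. Choose $d^k:=-\nabla F(y^k)=-4y^k$, so that $y^k+d^k=-3y^k\in\Omega$. This is the projected gradient direction of [7, Lemma 1], and $\gamma,\bar\gamma,\tau$ are the constants obtained in the proof of that lemma.

Condition (7) holds because $h$ vanishes along the search line. Condition (6) reads $2(1-4t)^2\le2-4t$ and holds for $0\le t\le3/8$, hence on $[0,\tau]$. Thus $d^k$ is admissible.

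The test (8) reduces to $|1-4t|\le1$. It rejects $t=1$ and accepts $t_k=1/2$, so $x^{k+1}=-x^k$. The iterates alternate between two nonstationary points, and $\|d^k\|=4$ for all $k$.

The next result shows that such behavior is confined to the iterations that violate (9). It also recovers [7, Theorem 1], which is valid as stated.

**Proposition 1** *Let $\Omega$ be convex, $F$ bounded below on $\Omega$, and Step 1 well defined. Denote by $K$ the set of indices $k$ for which (9) holds. Then*

$$\sum_{k=0}^\infty h(x^k)<\infty\qquad\text{and}\qquad\sum_{k\in K}\|d^k\|^2<\infty.$$

*In particular, $d^k\to0$ if (9) fails only finitely often.*

*Proof* Inequality (11) does not depend on (9). It shows that the nonnegative quantity $h(x^k)+\mu_k(F(x^k)-F_{\rm low})$ drops by at least $\delta(1+\beta)h(x^k)$ in iteration $k$. This proves the first assertion.

Since $\mu_{k+1}\ge\bar p$, inequality (11) also gives $F(x^{k+1})-F(x^k)\le h(x^k)/\bar p$. Use this for $k\notin K$ and (12) for $k\in K$. Summation yields

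$$\gamma\bar t\sum_{k\in K}\|d^k\|^2\le F(x^0)-F_{\rm low}+\max\{\beta,1/\bar p\}\sum_{k=0}^\infty h(x^k)<\infty.$$

□

## 5 Final remarks

Theorem 1 covers every run of the Model Algorithm to which the proof in [7] applies, and Example 1 shows that the unrestricted statement is false. The gain over [7] lies in the structure of the argument. There is no index from which the penalty parameter is constant, no intermediate theorem on feasibility, and only one summation. Compactness, continuity, and an upper bound on $h$ play no role.

Compactness and smoothness remain relevant for verifying Steps 1 and 3 in concrete problems and for turning $d^k\to0$ into an optimality condition, for which we refer to [7, Sect. 2]. Our comparison of proofs concerns [1, 7, 8]. We have not compared the argument in detail with the analyses of the related algorithms in [2–5], and we claim no priority for the safeguards or for the shift of the objective.
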